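# Minimax estimation of quadratic regression functionals with arbitrary weights

Claude

*Autonomous unpublished manuscript*

We study the estimation of $\int [m^{(\nu)}]^2\,\mathrm dW$, where $m$ is a regression function on an interval, of known Hölder smoothness $s>\max(\nu,1/2)$, and $W$ is any prescribed finite non-negative measure. The design density is unknown and only bounded above and away from zero, and the errors only have bounded conditional variance. For $s\ge\nu+1/4$ the minimax root mean square error is, up to constants free of $W$ and $n$, the sum of a packing functional of $W$ and the modulus of continuity of one linear functional. For $s<\nu+1/4$ this uniform formula is shown to be false, although it still gives the rate for each fixed square-integrable weight. Consequently, the rate $n^{-1/2}$ is attainable if and only if $s\ge 2\nu+1/4$ and $W$ has a density whose extension by zero has $\nu$ square-integrable derivatives. For such weights and $s>2\nu+1/4$ we prove asymptotic normality, and efficiency under Gaussian errors. The limiting variance disproves an information bound conjectured by Huang and Fan.

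Keywords: asymptotic efficiency; diagonal-out estimator; minimax risk; paraproduct; variable bandwidth

## 1. Introduction

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, where $X$ has a density $f$ on $[0,1]$ and $m(x)=\mathrm E(Y|X=x)$ has Hölder smoothness $s$. Given an integer $\nu\ge0$ and a finite non-negative measure $W\neq0$ on $[0,1]$, we wish to estimate

$$\theta(m)=\int [m^{(\nu)}(x)]^2\,\mathrm dW(x). \tag{1.1}$$

Different uses call for different weights. A global plug-in bandwidth rule may use a smooth weight, a local rule needs a window that shrinks with $n$, and a measure of polynomial fit on an interval needs an indicator function.

Huang and Fan (1999) treat $\mathrm dW=w\,\mathrm dx$ by squaring a local polynomial fit and correcting its bias. Their Theorem 4.4 gives the rate $n^{-1/2}$ for $s>2\nu+1/2$ and slower rates for smaller $s$. It requires $f$ and $w$ to be smooth, and $w$ to be fixed and to vanish at the end points together with several derivatives. They prove no lower bound, but conjecture that their asymptotic variance is the information bound.

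For regular weights, much is known in related models. The rate $n^{-1/2}+r_n$, where

$$r_n=n^{-4(s-\nu)/(4s+1)},$$

and the threshold $2\nu+1/4$ are due to Bickel and Ritov (1988) for densities; Laurent (1997) includes smooth weights. White noise versions are given by Donoho and Nussbaum (1990) and Fan (1991). In regression, Efromovich and Samarov (2000), building on Pastukhova and Khas'minskii (1989), construct adaptive efficient estimators for sufficiently smooth $m$. Robins *et al.* (2016) estimate $\int m^2f$ at rates slower than $n^{-1/2}$ when $f$ is smooth enough. Smoothness of $f$ has been dispensed with for linear functionals by Holzmann and Meister (2024) and for $L^2$ confidence sets by Aronow and Lopatto (2026). Goldstein and Messer (1992) show that functionals whose derivative contains point evaluations are estimated at pointwise rates. Juditsky and Nemirovski (2020) bound the risk for general quadratic forms by convex programming. To our knowledge, the dependence of the minimax risk on a general weight has not been determined, even in white noise.

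We show that it is described by two quantities. The first is

$$\kappa_n(W)=\sup\Big\{\sum_{I\in\mathcal I}|I|^{2(s-\nu)}W(I):\ \sum_{I\in\mathcal I}|I|^{4s+2}\le n^{-2}\Big\}, \tag{1.2}$$

where $\mathcal I$ runs over families of disjoint dyadic subintervals of $[0,1]$. The second is

$$\ell_n(W)=\sup\Big\{\int g^{(\nu)}\,\mathrm dW:\ \|g\|_{(s)}\le1,\ \int_0^1 g^2\le n^{-1}\Big\}, \tag{1.3}$$

where $\|\cdot\|_{(s)}$ is the Hölder norm. This is the modulus of continuity, in the sense of Donoho and Liu (1991), of a single linear functional.

Assume that $s>\max(\nu,1/2)$, that $f$ is bounded above and away from zero, and that the conditional variance is bounded. Our main theorem states that, for $s\ge\nu+1/4$, the minimax root mean square error is of order

$$\kappa_n(W)+\ell_n(W)\qquad\text{uniformly over all }W .$$

The measure may be singular and may change with $n$, and no logarithmic factor is lost. The condition $s\ge\nu+1/4$ is necessary for this uniformity, but is not needed for a fixed square-integrable weight. The threshold $2\nu+1/4$ and the form of the efficient variance are classical. The contribution here is the formula for all weights, its exact range of validity, and the resulting necessary and sufficient condition for the rate $n^{-1/2}$.

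Several known devices enter the proofs. We split the square in (1.1) by the paraproduct decomposition of Bony (1981). Products of comparable frequencies are truncated at a variable bandwidth, chosen by a dyadic stopping rule in the spirit of Birman and Solomyak (1967). Products of distant frequencies are integrated against a smoothed weight and truncated along a hyperbola, a type of truncation used by Robins *et al.* (2008). Omitting diagonal terms goes back to Hall and Marron (1987), and the lower bounds use random signs as in Ingster (1987).

Section 2 introduces the model and a preliminary fit, and Section 3 constructs the estimator. The minimax results are in Section 4. Section 5 evaluates them for particular weights, and Section 6 treats asymptotic normality. All proofs are collected in Section 7.

## 2. Binned regression

Write $Y_i=m(X_i)+\varepsilon_i$. Throughout,

$$s>\max(\nu,1/2),\qquad a=s-\nu .$$

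With $[s]$ the largest integer strictly below $s$, put

$$\|g\|_{(s)}=\sum_{i=0}^{[s]}\|g^{(i)}\|_\infty+\sup_{x\ne y}\frac{|g^{([s])}(x)-g^{([s])}(y)|}{|x-y|^{s-[s]}}.$$

**Conditions A.** For given constants $0<f_0\le1\le f_1$, $\bar\sigma>0$ and $M>0$:

(A1) $f_0\le f\le f_1$ on $[0,1]$;

(A2) $\mathrm E(\varepsilon|X)=0$ and $\sigma^2(X)=\mathrm E(\varepsilon^2|X)\le\bar\sigma^2$;

(A3) $\|m\|_{(s)}\le M$.

The constants $c,C,n_0$, and those implied by $\asymp$, depend only on $\nu,s,f_0,f_1,\bar\sigma,M$ and on auxiliary objects fixed once and for all. Unless otherwise stated, they do not depend on $W$.

Fix $\gamma$ with $1/\{2\min(s,1)\}<\gamma<1$, and divide $[0,1]$ into $N=\lceil n^\gamma\rceil$ equal bins. On each bin let $\hat m_1$ be the average of the responses with odd index, and $\hat m_2$ the average of those with even index. Empty averages are zero. Let $\Omega_n$ be the set of designs for which every bin contains between $f_0n/(4N)$ and $f_1n/N$ points of each half-sample. Chernoff's inequality gives $P(\Omega_n^c)\le Cn^{-2}$.

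The reflection of Hestenes (1941), followed by a smooth cut-off, gives a linear operator $\mathcal E$ extending functions on $[0,1]$ to functions on $\mathbb R$ supported in $[-1,2]$. It is bounded both for $\|\cdot\|_2$ and for $\|\cdot\|_{(s)}$. Put $\bar m=\mathcal Em$.

Let $A$ be a symmetric bilinear form on $L^2(\mathbb R)$ with a square-integrable kernel. Write $\|A\|$ for the $L^2(\mathbb R^2)$ norm of the kernel, and define $Au$ by $A(u,v)=\int (Au)v$. Consider

$$\hat\theta_A=A(\mathcal E\hat m_1,\mathcal E\hat m_2). \tag{2.1}$$

This is a quadratic form in the responses without diagonal terms, so no estimate of the error variance is needed.

**Lemma 2.1.** *Under Conditions A,*

$$\mathrm E\{\hat\theta_A-A(\bar m,\bar m)\}^2\le C\big(n^{-1}\|A\bar m\|_2^2+n^{-2}\|A\|^2\big).$$

*The same bound holds conditionally on any design in $\Omega_n$.*

## 3. Estimators

The form $A$ is built from a partition adapted to $W$ and a smoothed version of $W$. We abbreviate (1.2) and (1.3) to $\kappa_n$ and $\ell_n$. Let $\mathcal D_j$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-j}$, and set

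$$\beta=2s+2\nu+2,\qquad q=\frac{4s+1}{2s+2\nu+1}\in(1,2).$$

Let $\mathcal P_t$ consist of the maximal dyadic intervals with $W(I)\ge t|I|^\beta$. Take the first $t$ in the sequence $2^iW([0,1])$, $i=0,1,\ldots$, for which $\sum_{I\in\mathcal P_t}|I|^{4s+2}\le n^{-2}$, and write $\mathcal P=\mathcal P_t$. The lengths of these intervals serve as local bandwidths.

**Lemma 3.1.** *For $n\ge2$ this $t$ exists, the intervals of $\mathcal P$ carry all the mass of $W$, and*

$$t|I|^\beta\le W(I)\le2^\beta t|I|^\beta\ \ (I\in\mathcal P),\qquad \sum_{I\in\mathcal P}|I|^{4s+2}\asymp n^{-2},\qquad \kappa_n\asymp tn^{-2}. \tag{3.1}$$

*Moreover, $\kappa_n\ge c\,r_nW([0,1])$, and $\kappa_n\le r_n\|w\|_q\le r_n\|w\|_2$ if $W$ has a density $w$.*

Let $H_0^\nu$ be the space of functions on $[0,1]$ whose extension by zero lies in the Sobolev space $H^\nu(\mathbb R)$. In particular, $H_0^0=L^2[0,1]$. For a signed measure $\mu$ on $[0,1]$ put $\|\mu\|_{(-a)}=\sup\{\int v\,\mathrm d\mu:\|v\|_{(a)}\le1\}$. A function $z$ is identified with the measure $z\,\mathrm dx$.

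**Lemma 3.2.** *We have*

$$\ell_n\le\inf_{z\in H_0^\nu}\big\{n^{-1/2}\|z^{(\nu)}\|_2+\|W-z\|_{(-a)}\big\}\le C\ell_n .$$

Choose $z$ attaining this infimum within a factor of two. By Poincaré's inequality,

$$\|z\|_2\le\|z^{(\nu)}\|_2\le Cn^{1/2}\ell_n,\qquad \|W-z\|_{(-a)}\le C\ell_n. \tag{3.2}$$

Next fix a smooth even function $\chi$, non-increasing on $[0,\infty)$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $\chi_0=\chi$ and $\chi_j(\xi)=\chi(2^{-j}\xi)-\chi(2^{1-j}\xi)$ for $j\ge1$. Let $\Delta_j$ be the Fourier multiplier with symbol $\chi_j$, and define

$$D_ju=(\Delta_ju)^{(\nu)},\qquad A_{jk}^\mu(u,v)=\int D_ju\,D_kv\,\mathrm d\mu .$$

Then $\theta(m)=\sum_{j,k\ge0}A_{jk}^W(\bar m,\bar m)$. We modify this series in two ways.

For comparable frequencies, let $W_j$ be the restriction of $W$ to the union of those $I\in\mathcal P$ with $|I|\le2^{-j}$, and put

$$A'=\sum_{|j-k|\le2}A_{jk}^{W_{\min(j,k)}}. \tag{3.3}$$

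For distant frequencies, let $\Gamma_k=\{\xi:2^{k-2}\le|\xi|\le2^{k+2}\}$. If $a\ge1/4$, take $V_k=z$ for every $k$. If $a<1/4$, let $V_k$ be whichever of $z$ and $W$ has the Fourier transform of smaller $L^2(\Gamma_k)$ norm. Put

$$A''=\sum_{(j,k)\in\Lambda}\big(A_{jk}^{V_k}+A_{kj}^{V_k}\big),\qquad \Lambda=\{(j,k):0\le j\le k-3,\ 2^{(j+k)s+j/2}\le n\}. \tag{3.4}$$

Our estimator $\hat\theta$ is (2.1) with $A=A'+A''$. It uses $\nu$, $s$ and $W$, but none of the constants in Conditions A.

## 4. Rates of convergence

Let

$$R_n(W)=\inf_T\sup\,[\mathrm E\{T-\theta(m)\}^2]^{1/2},$$

where the infimum is over all estimators and the supremum is over all distributions satisfying Conditions A.

**Theorem 4.1.** *Let $s>\max(\nu,1/2)$ and $n\ge n_0$.*

*(a) For every $W$, $R_n(W)\ge c\{\kappa_n(W)+\ell_n(W)\}$. This remains true if $f$ is any known density satisfying (A1) and the errors are $N(0,\bar\sigma^2)$, independent of the design.*

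*(b) If $s\ge\nu+1/4$, then under Conditions A, for every $W$,*

$$\mathrm E\{\hat\theta-\theta(m)\}^2\le C\{\kappa_n(W)+\ell_n(W)\}^2 .$$

*Hence, uniformly in $W$,*

$$R_n(W)\asymp\kappa_n(W)+\ell_n(W). \tag{4.1}$$

*(c) If $W$ has a density $w\in L^2$, then under Conditions A, whether or not $s\ge\nu+1/4$,*

$$\mathrm E\{\hat\theta-\theta(m)\}^2\le C\{r_n\|w\|_2+\ell_n(W)\}^2 .$$

*Hence $R_n(W)\asymp r_n+\ell_n(W)\asymp\kappa_n(W)+\ell_n(W)$, with constants depending on $w$.*

*All these bounds also hold for the risk conditional on any design in $\Omega_n$.*

The restriction in part (b) cannot be removed by using another estimator.

**Theorem 4.2.** *If $\nu\ge1$ and $\nu<s<\nu+1/4$, then*

$$\sup_W\frac{R_n(W)}{\kappa_n(W)+\ell_n(W)}\to\infty\qquad\text{as }n\to\infty,$$

*even if the supremum is restricted to infinitely differentiable densities.*

The next theorem identifies the cases in which the parametric rate is possible.

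**Theorem 4.3.** *Let $s>\max(\nu,1/2)$ and let $W\ne0$ be fixed. Then $R_n(W)=O(n^{-1/2})$ if and only if $s\ge2\nu+1/4$ and $W$ has a density in $H_0^\nu$.*

*Remark 1.* The weights of Huang and Fan (1999), rescaled to $[0,1]$, belong to $H_0^\nu$. For them Theorem 4.1 gives $R_n\asymp n^{-1/2}+r_n$, without continuity of $f$, constant variance or fourth moments. The non-parametric term in their Theorem 4.4(a) corresponds to $r_n$ with $s$ replaced by the strictly smaller number $(s+[s])/2$.

*Remark 2.* The assumption $s>1/2$ is automatic for $\nu\ge1$. The case $\nu=0$, $s\le1/2$ is not treated here. When $s<\nu+1/4$ and $W$ has no square-integrable density, we prove only the lower bound.

## 5. Particular weights

The terms in (4.1) can often be evaluated in a few lines.

**Theorem 5.1.** *Let $s>\max(\nu,1/2)$ and let $n$ be sufficiently large.*

*(a) If $\nu\ge1$ and $w$ is the indicator of a fixed interval $[x_0,x_1]\subset[0,1]$, $x_0<x_1$, then, with constants depending on the interval,*

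$$R_n\asymp n^{-4(s-\nu)/(4s+1)}+n^{-(s-\nu+1)/(2s+1)} .$$

*(b) Let $s\ge\nu+1/4$, and let $w_0\ge0$ be a non-zero $C^\infty(\mathbb R)$ function supported in $[0,1]$. For $w(x)=b^{-1}w_0\{(x-x_0)/b\}$, with $[x_0,x_0+b]\subset[0,1]$ and $b\ge n^{-1/(2s+1)}$,*

$$R_n\asymp (nb^{1/2})^{-4(s-\nu)/(4s+1)}+(nb^{2\nu+1})^{-1/2},$$

*with constants depending on $w_0$ but not on $b$ or $x_0$.*

*(c) Let $s\ge\nu+1/4$. If $W$ is the Cantor distribution and $d=\log2/\log3$, then $R_n\asymp n^{-(s-\nu)/(2s+1-d)}$.*

The second term in (a) is the rate for estimating $m^{(\nu-1)}$ at a point, as the work of Goldstein and Messer (1992) would suggest. In particular, for $\nu\ge1$ no finite smoothness makes the unweighted integral estimable at rate $n^{-1/2}$.

## 6. Asymptotic normality

When $w\in H_0^\nu$, the weight needs no smoothing.

**Theorem 6.1.** *Let $s>\max(2\nu+1/4,1/2)$, let $W$ have a fixed density $w\in H_0^\nu$, and construct $\hat\theta$ with $z=w$. Put $\psi=(-1)^\nu(wm^{(\nu)})^{(\nu)}$. For each distribution satisfying Conditions A,*

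$$\sqrt n\{\hat\theta-\theta(m)\}=\frac2{\sqrt n}\sum_{i=1}^n\frac{\psi(X_i)}{f(X_i)}\varepsilon_i+o_P(1)\ \xrightarrow{d}\ N(0,\tau^2),\qquad \tau^2=4\int_0^1\frac{\psi^2\sigma^2}{f}. \tag{6.1}$$

*If the errors are conditionally Gaussian, $\sigma^2(\cdot)$ is bounded away from zero and $\|m\|_{(s)}<M$, then $\tau^2$ is the information bound and $\hat\theta$ is efficient.*

For constant $\sigma^2$, the bound conjectured by Huang and Fan (1999, after Remark 2) is, in the normalization (1.1),

$$\tau_{\mathrm{HF}}^2=4\sigma^2\int\big[(wm^{(\nu)}/f)^{(\nu)}\big]^2f .$$

It equals $\tau^2$ if $\nu=0$ or $f$ is constant. For $\nu=1$ and $f\in C^2$, expanding the square and integrating the cross term by parts gives

$$\tau_{\mathrm{HF}}^2-\tau^2=4\sigma^2\int (wm')^2\,\frac{(\log f)''}{f}.$$

This is positive if $(\log f)''>0$ and $wm'\not\equiv0$. The conjecture is therefore false in general.

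## 7. Proofs

**Proof of Lemma 2.1.** Condition on a design in $\Omega_n$. Write $\hat m_l=m+b_l+Z_l$, $l=1,2$, where $Z_l$ consists of the bin averages of the errors. Then $\|b_l\|_\infty\le MN^{-\min(s,1)}=o(n^{-1/2})$. Summing over bins $B$,

$$\mathrm E\Big(\int gZ_l\Big)^2\le\frac{4N\bar\sigma^2}{f_0n}\sum_B\Big(\int_Bg\Big)^2\le Cn^{-1}\|g\|_2^2 .$$

Thus $d_l=\mathcal E(\hat m_l-m)$ satisfies $\mathrm E(\int gd_l)^2\le Cn^{-1}\|g\|_2^2$ for every $g\in L^2(\mathbb R)$. Now

$$\hat\theta_A-A(\bar m,\bar m)=\int(A\bar m)(d_1+d_2)+A(d_1,d_2). \tag{7.1}$$

Since $d_1$ and $d_2$ are independent, $\mathrm EA(d_1,d_2)^2\le Cn^{-1}\mathrm E\|Ad_1\|_2^2\le Cn^{-2}\|A\|^2$. This proves the conditional bound.

For every design, $\mathrm E\|\hat m_l\|_2^2\le M^2+\bar\sigma^2$. Hence $\Omega_n^c$ contributes at most $C\|A\|^2P(\Omega_n^c)$ to the unconditional risk. □

**Proof of Lemma 3.1.** Put $S(t)=\sum_{I\in\mathcal P_t}|I|^{4s+2}$ and note that $2a+\beta=4s+2$. We have $S(W([0,1]))=1$ and $S(t)\le W([0,1])/t$. So the required $t$ exists and exceeds $W([0,1])$. Each $I\in\mathcal P$ therefore has a parent, which violates the defining inequality. This gives the first part of (3.1). For every $j$, the points not covered by $\mathcal P$ lie in members of $\mathcal D_j$ of total mass at most $t2^{j(1-\beta)}$, so they form a $W$-null set.

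For any $u>0$, each $I\in\mathcal P_u$ has a half $I'$ with

$$W(I')\ge2^{\beta-1}u|I'|^\beta\ge2u|I'|^\beta .$$

Hence $I$ or $I'$ belongs to $\mathcal P_{2u}$, and $S(2u)\ge2^{-4s-2}S(u)$. Minimality of $t$ now gives $S(t)\asymp n^{-2}$.

The family $\mathcal P$ is admissible in (1.2), so $\kappa_n\ge tS(t)$. Conversely, take any admissible family. Its members contained in intervals of $\mathcal P$ contribute at most $\sum_{\mathcal P}|I|^{2a}W(I)\le2^\beta tn^{-2}$. The others satisfy $W(I)<t|I|^\beta$ and contribute at most $tn^{-2}$. This proves (3.1).

Taking $\mathcal I=\mathcal D_j$ with $2^{-j}\asymp n^{-2/(4s+1)}$ gives $\kappa_n\ge cr_nW([0,1])$. Finally, the exponent conjugate to $q$ is $q'=(4s+1)/(2a)$, and $r_n=n^{-2/q'}$. By Hölder's inequality, an admissible family satisfies

$$\sum|I|^{2a}W(I)\le\|w\|_q\Big(\sum|I|^{4s+2}\Big)^{1/q'}\le r_n\|w\|_q. \qquad\square$$

**Proof of Lemma 3.2.** The first inequality follows from integration by parts and $\|g^{(\nu)}\|_{(a)}\le\|g\|_{(s)}$.

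For the second, $L(g)=\int g^{(\nu)}\mathrm dW$ satisfies $|L(g)|\le\ell_n\max(n^{1/2}\|g\|_2,\|g\|_{(s)})$. Apply the Hahn–Banach theorem to the diagonal of the product of $L^2[0,1]$ and the Hölder space. It gives

$$L(g)=\int\rho g+L'(g),\qquad \|\rho\|_2\le n^{1/2}\ell_n,\qquad |L'(g)|\le\ell_n\|g\|_{(s)} .$$

Let $Q$ be the $L^2$ projection onto polynomials of degree less than $\nu$, with $Q=0$ if $\nu=0$. Since $L(g)=L(g-Qg)$ and $\|Qg\|_{(s)}\le C\|g\|_{(s)}$, we may assume $Q\rho=0$, at the cost of a constant in the bound for $L'$.

Take $z=\rho$ if $\nu=0$, and otherwise

$$z(x)=\int_x^1\frac{(y-x)^{\nu-1}}{(\nu-1)!}\rho(y)\,\mathrm dy .$$

Because $Q\rho=0$, the derivatives of $z$ of order less than $\nu$ vanish at both end points. Thus $z\in H_0^\nu$, $z^{(\nu)}=(-1)^\nu\rho$, and $\int g^{(\nu)}\mathrm d(W-z)=L'(g)$. Every $v$ with $\|v\|_{(a)}\le1$ equals $g^{(\nu)}$ for some $g$ with $\|g\|_{(s)}\le C$. Hence $\|W-z\|_{(-a)}\le C\ell_n$. □

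**Proof of Theorem 4.1(b) and (c).** By Lemma 2.1 it suffices to bound $|A(\bar m,\bar m)-\theta(m)|$, $n^{-1}\|A\|$ and $n^{-1/2}\|A\bar m\|_2$.

*Step 1: Fourier estimates.* Write $m_j=D_j\bar m$. We use the following standard Littlewood–Paley facts (Bahouri *et al.* 2011, Chapter 2). The series $\sum m_j$ converges uniformly to $\bar m^{(\nu)}$, and

$$\|m_j\|_\infty+\|m_j\|_2\le C2^{-ja},\qquad \|D_kv\|_2\le C2^{k\nu}\|\Delta_kv\|_2,\qquad \sum_k\|\Delta_kv\|_2^2\le\|v\|_2^2. \tag{7.2}$$

The $L^2$ bound on $m_j$ uses the compact support of $\bar m$. If $F$ has spectrum in $[-\lambda,\lambda]$, $\lambda\ge1$, Bernstein's inequality gives $\|F'\|_\infty\le C\lambda\|F\|_\infty$ and $\|F\|_{(a)}\le C\lambda^a\|F\|_\infty$.

Let $\mu$ be a finite signed measure on $[0,1]$. If $F\in L^2$ has spectrum in a symmetric compact set $G$, then

$$\Big|\int F\,\mathrm d\mu\Big|\le C\|F\|_2\Big(\int_G|\hat\mu|^2\Big)^{1/2}. \tag{7.3}$$

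We also have

$$\int_{|\xi|\le2^{j+4}}|\hat\mu|^2\le C2^j\sum_{I\in\mathcal D_j}|\mu|(I)^2. \tag{7.4}$$

To see this, convolve $\mu$ with the uniform density on $[-2^{-j-4},2^{-j-4}]$ and apply Plancherel's theorem. The transform of that density is at least $\sin1$ on the range of integration.

The Fourier transform of the kernel of $A_{jk}^\mu$ has modulus $|\xi\eta|^\nu\chi_j(\xi)\chi_k(\eta)|\hat\mu(\xi+\eta)|$. Consequently,

$$\|A_{jk}^\mu\|^2\le C4^{(j+k)\nu}2^{\min(j,k)}\int_{\operatorname{supp}\chi_j+\operatorname{supp}\chi_k}|\hat\mu|^2. \tag{7.5}$$

The domain of integration lies in $\{|\xi|\le2^{\min(j,k)+4}\}$ if $|j-k|\le2$, and in $\Gamma_k$ if $j\le k-3$. At most four products $\chi_j(\xi)\chi_k(\eta)$ are non-zero at any point. Hence the squared norm of a sum of blocks with distinct indices $(j,k)$ is at most four times the sum of their squared norms.

*Step 2: the weight at scale $2^{-j}$.* Put $p_j^2=2^j\sum_{I\in\mathcal D_j}W_j(I)^2$. We claim that

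$$\sum_j2^{j(4\nu+1)}p_j^2\le Cn^2\kappa_n^2, \tag{7.6}$$

$$p_j\le C2^{j(1/q-1/2)}\kappa_n/r_n, \tag{7.7}$$

$$p_j\le Cn^{1/2}\ell_n\quad\text{if }2^{j(2s+1)}\le n. \tag{7.8}$$

By the Cauchy–Schwarz inequality, $p_j^2\le\sum_{I\in\mathcal P,\,|I|\le2^{-j}}W(I)^2/|I|$. Summing over $j$ and using (3.1), the left side of (7.6) is at most

$$C\sum_{\mathcal P}W(I)^2|I|^{-4\nu-2}\le Ct^2\sum_{\mathcal P}|I|^{4s+2}\le Cn^2\kappa_n^2 .$$

For (7.7), let $\bar w=\sum_{\mathcal P}W(I)|I|^{-1}\mathbf 1_I$. Since $q(\beta-1)=4s+1$, (3.1) gives $\|\bar w\|_q\le Ctn^{-2/q}\le C\kappa_n/r_n$. For $I\in\mathcal D_j$,

$$W_j(I)\le\int_I\bar w\le2^{-j/q'}\Big(\int_I\bar w^q\Big)^{1/q}.$$

As $q<2$, it follows that $p_j\le2^{j(1/q-1/2)}\|\bar w\|_q$.

For (7.8), let $c_I$, $I\in\mathcal D_j$, be non-negative and proportional to $W(I)$, with $\sum c_I^2=1$. Let $v=\sum c_I\omega_I$, where $\omega_I\ge\mathbf 1_I$ is a rescaled fixed smooth bump supported in the concentric interval $2I$. Then $\|v\|_2\le C2^{-j/2}$ and $\|v\|_{(a)}\le C2^{ja}$. By (3.2),

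$$p_j\le2^{j/2}\int v\,\mathrm dW\le C\ell_n\big(n^{1/2}+2^{j(a+1/2)}\big),$$

which proves (7.8).

*Step 3: comparable frequencies.* By (7.4)–(7.6), the series (3.3) converges in norm, and

$$\|A'\|\le Cn\kappa_n. \tag{7.9}$$

Put $\Pi'=\sum_{|j-k|\le2}m_jm_k$. By (7.2),

$$\Big|\int\Pi'\,\mathrm dW-A'(\bar m,\bar m)\Big|\le C\sum_j4^{-ja}\sum_{I\in\mathcal P,\,|I|>2^{-j}}W(I)\le C\sum_{\mathcal P}|I|^{2a}W(I)\le C\kappa_n. \tag{7.10}$$

For $|j-k|\le2$ and $i=\min(j,k)$, apply (7.3) and (7.4) to $F=D_kv$ and $\mathrm d\mu=m_j\mathrm dW_i$. This gives

$$|A_{jk}^{W_i}(\bar m,v)|\le C2^{i(\nu-a)}p_i\|\Delta_kv\|_2. \tag{7.11}$$

Therefore $\|A'\bar m\|_2^2\le C\sum_j4^{j(\nu-a)}p_j^2$.

Since $4^{j(\nu-a)}=2^{j(4\nu+1)}2^{-j(2s+1)}$, the terms with $2^{j(2s+1)}>n$ sum to at most $Cn\kappa_n^2$, by (7.6). If $a>\nu$, the remaining terms sum to at most $Cn\ell_n^2$, by (7.8). If $a\le\nu$, then

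$$\delta:=\nu-a+\frac1q-\frac12=(2s+1)\Big(\frac12-\frac{4a}{4s+1}\Big)>0,$$

and (7.7) bounds their sum by $Cn^{2\delta/(2s+1)}\kappa_n^2/r_n^2=Cn\kappa_n^2$. In either case,

$$\|A'\bar m\|_2\le Cn^{1/2}(\kappa_n+\ell_n). \tag{7.12}$$

*Step 4: replacing the weight.* For $k\ge3$ put $\Pi_k=2m_k\sum_{j\le k-3}m_j$, so that $[m^{(\nu)}]^2=\Pi'+\sum_k\Pi_k$ on $[0,1]$. For $|j-k|\le2$, Bernstein's inequality gives $\|m_jm_k\|_{(a)}\le C2^{-ja}$. Hence $\|\Pi'\|_{(a)}\le C$. Leibniz's rule gives $\|[m^{(\nu)}]^2\|_{(a)}\le C$, and so $\|\sum_k\Pi_k\|_{(a)}\le C$.

If $a<1$, the same bound holds for every subseries. Indeed, $\|\Pi_k\|_\infty\le C2^{-ka}$ and

$$\sum_k|\Pi_k(x)-\Pi_k(y)|\le C\sum_{k\in\mathbb Z}2^{-ka}\min(1,2^k|x-y|)\le C|x-y|^a. \tag{7.13}$$

Each $W-V_k$ equals $W-z$ or, only when $a<1/4$, zero. Thus (3.2) yields

$$\Big|\sum_k\int\Pi_k\,\mathrm d(W-V_k)\Big|\le C\ell_n. \tag{7.14}$$

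*Step 5: distant frequencies.* Put $e_k^2=\int_{\Gamma_k}|\hat V_k|^2$ and $e_*^2=\sum_k4^{k\nu}e_k^2$. By the choice of $V_k$ and (3.2),

$$e_*\le C\|z^{(\nu)}\|_2\le Cn^{1/2}\ell_n .$$

From (7.2) and (7.3), for $|j-k|\ge3$ and $i=\max(j,k)$,

$$|A_{jk}^{V_i}(\bar m,v)|\le C2^{-ja}2^{k\nu}e_i\|\Delta_kv\|_2. \tag{7.15}$$

For fixed $k$, the coefficients on the right sum over $j$ to at most $C(2^{k\nu}e_k+2^{-ka}e_*)$. Hence

$$\|A''\bar m\|_2\le Ce_*\le Cn^{1/2}\ell_n. \tag{7.16}$$

Define the real number $J$ by $2^{J(2s+1/2)}=n$. Then $r_n=4^{-Ja}$ and $n^2r_n^2=2^{J(4\nu+1)}$. A pair with $j\le k-3$ belongs to $\Lambda$ exactly when

$$j+k\le2J+(J-j)/(2s).$$

Pairs in $\Lambda$ have $j\le J$, and the other pairs have $k>J$.

By (7.2) and (7.3), $|\int m_jm_k\,\mathrm dV_k|\le C2^{-(j+k)a}e_k$ for $j\le k-3$. For fixed $j$, the sum of $2^{-(j+k)a}$ over the omitted pairs is at most $Cr_n2^{-a(J-j)/(2s)}$ if $j\le J$, and at most $C4^{-ja}$ if $j>J$. Therefore

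$$\Big|\sum_k\int\Pi_k\,\mathrm dV_k-A''(\bar m,\bar m)\Big|\le Cr_n\sup_{k>J}e_k. \tag{7.17}$$

By (7.5), $\|A''\|^2\le C\sum_\Lambda4^{(j+k)\nu}2^je_k^2$. For fixed $j$, the set $\Lambda$ contains at most $C(1+J-j)$ pairs, and each satisfies $4^{(j+k)\nu}2^j\le2^{J(4\nu+1)}2^{-(J-j)a/s}$. Summing either directly over $k$ or by this last bound, we obtain

$$\|A''\|\le C\min\Big\{2^{J(\nu+1/2)}e_*,\ nr_n\sup_ke_k\Big\}. \tag{7.18}$$

Suppose that $a\ge1/4$. Then $2^{J(\nu+1/2)}\le n^{1/2}$ and $r_n2^{-J\nu}=2^{-J(s+a)}\le n^{-1/2}$. So (7.17) is at most $C\ell_n$, and (7.18) is at most $Cn\ell_n$. Together with (7.9), (7.10), (7.12), (7.14) and (7.16), this proves the upper bound in (b). By Lemma 3.1 it also proves that in (c) for $a\ge1/4$.

If $a<1/4$ and $w\in L^2$, then $e_k\le C\|w\|_2$ by the choice of $V_k$. So (7.17) is at most $Cr_n\|w\|_2$, and (7.18) is at most $Cnr_n\|w\|_2$. This proves the upper bound in (c). The two-sided statements follow from part (a) and Lemma 3.1. □

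**Proof of Theorem 4.1(a).** We use the method of two priors (Tsybakov 2009, Section 2.7.4) in the following form. Suppose that $\theta\le\theta_0$ with probability at least $7/8$ under one prior, and $\theta\ge\theta_0+\delta$ with probability at least $7/8$ under the other. If the two laws of the data are within total variation distance $1/2$, every estimator has average mean square error at least $\delta^2/32$.

We apply this conditionally on a design in $\Omega_n$. The priors do not depend on the design, and $P(\Omega_n)\ge1/2$ for $n\ge n_0$, so the unconditional bounds follow. Below, $c_0>0$ is a sufficiently small constant.

Take $g$ admissible in (1.3) with $\int g^{(\nu)}\mathrm dW\ge\ell_n/2$. On $\Omega_n$,

$$\sum_ig(X_i)^2\le Cn\big(\|g\|_2^2+N^{-2\min(s,1)}\big)\le C .$$

The functions $m_\pm=c_0(x^\nu/\nu!\pm g)$ satisfy (A3), and their laws have Kullback–Leibler divergence at most $Cc_0^2$. Also $\theta(m_+)-\theta(m_-)\ge2c_0^2\ell_n$. This gives $R_n\ge c\ell_n$.

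Next take a finite part of $\mathcal P$ carrying at least half of $\sum_{\mathcal P}|I|^{4s+2}$. Go through it in order of decreasing length, and keep an interval $I$ if the interior of $2I$ misses the doubles of the intervals already kept. Each discarded interval lies in $5I$ for a kept interval $I$ that is at least as long. The kept family $\mathcal Q$ therefore satisfies $\sum_{\mathcal Q}|I|^{4s+2}\ge cn^{-2}$.

Fix a smooth $\varphi$ supported in $(-1,1)$, with $\varphi^{(\nu)}=1$ on $[-1/2,1/2]$. With $x_I$ the centre of $I$ and $\epsilon_I$ independent random signs, put

$$\varphi_I(x)=c_0|I|^s\varphi\{(x-x_I)/|I|\},\qquad m_\epsilon=\sum_{I\in\mathcal Q}\epsilon_I\varphi_I .$$

The supports are disjoint, so $m_\epsilon$ satisfies (A3). By (3.1),

$$\theta(m_\epsilon)\ge c_0^2\sum_{\mathcal Q}|I|^{2a}W(I)\ge c\,c_0^2\kappa_n .$$

The interval $2I$ contains at most $Cn(|I|+N^{-1})$ design points. The second moment of the likelihood ratio of this mixture with respect to $m=0$ is thus

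$$\prod_{\mathcal Q}\cosh\Big(\bar\sigma^{-2}\sum_i\varphi_I(X_i)^2\Big)\le\exp\Big\{Cc_0^4n^2\sum_{\mathcal Q}|I|^{4s}(|I|+N^{-1})^2\Big\}.$$

Separating the intervals longer and shorter than $N^{-1}$ bounds the last sum by $4n^{-2}+4N^{-4s-1}\le8n^{-2}$. For small $c_0$ the total variation distance is therefore at most $1/2$. Since $\theta(0)=0$, we obtain $R_n\ge c\kappa_n$. □

**Proof of Theorem 4.2.** Fix an integer $L\ge1$ and put $T=2^{L+1}$. In this proof $c$ and $C$ are free of $L$, whereas $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $L$ fixed.

Let $h\asymp n^{-2/(4s+1)}$ be a power of two. Let $\omega\ge0$ be smooth and of period one, have mean one, and vanish at distance more than $2^{-L-1}$ from $\mathbb Z+\frac12$. Take $w(x)=\omega(x/h)$.

In (1.2), intervals shorter than $h$ contribute at most $h^{2a}$. The others have $W(I)=|I|$ and contribute at most $r_n$, by Lemma 3.1. Also $w\in H_0^\nu$, so $\ell_n=O(n^{-1/2}h^{-\nu})=O(h^{a+1/4})$. Since $a<1/4$,

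$$\kappa_n+\ell_n\le Ch^{2a}\quad\text{for large }n. \tag{7.19}$$

With $\varphi$ as in the previous proof, $1\le l\le L$, $1\le i\le2^{L-l}$ and $x_{li}=(2i-1)2^l$, define

$$F_{li}(x)=2^{ls}\varphi\{2^{-l}(x-x_{li})\},\qquad G_{li}(x)=2^{-ls}\sum_y\varphi\{2^l(x-y)\}.$$

Here $y$ runs over the $2^l$ points of $\mathbb Z+\frac12$ within $2^{l-1}$ of $x_{li}$. These functions are supported in $(0,T)$, and $\int F_{li}^{(\nu)}G_{li}^{(\nu)}\omega=2^l$. With independent signs $\epsilon_{li}$, put

$$U^\pm=\sum_{l,i}\epsilon_{li}(F_{li}\pm G_{li}).$$

Divide $[0,1]$ into $1/(Th)$ blocks of length $Th$. On each block let $m^\pm$ be an independent translated copy of $c_0L^{-1/4}h^sU^\pm(\cdot/h)$.

Summing over scales as in (7.13), the Hölder seminorm of order $a$ of $(m^\pm)^{(\nu)}$ is at most $Cc_0$. The derivatives of $m^\pm$ up to order $\nu$ are $O(h^a)$. So (A3) holds for large $n$, with $c_0$ free of $L$. Furthermore,

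$$\mathrm E\theta(m^+)-\mathrm E\theta(m^-)=2c_0^2L^{1/2}h^{2a},\qquad \operatorname{var}\theta(m^\pm)=O(h^{4a+1}). \tag{7.20}$$

The covariance functions of $U^+$ and $U^-$ differ by

$$K(x,y)=2\sum_{l,i}\{F_{li}(x)G_{li}(y)+G_{li}(x)F_{li}(y)\}.$$

Let $\operatorname{dist}(y)$ be the distance from $y$ to $\mathbb Z+\frac12$. For fixed $l$ and $y$,

$$\Big\|\sum_iF_{li}(\cdot)G_{li}(y)\Big\|_2\le C2^{l/2}\mathbf 1\{\operatorname{dist}(y)\le2^{-l}\}.$$

These indicator functions are nested, so

$$\|K\|_2^2\le C\int_0^T\sum_{l=1}^L2^l\mathbf 1\{\operatorname{dist}(y)\le2^{-l}\}\,\mathrm dy\le CLT .$$

Condition on a design in $\Omega_n$ and consider one block. Let $\mu_\pm$ be the random vector of the values $m^\pm(X_i)/\bar\sigma$ in that block. Then $|\mu_\pm|^2=O(nh^{2s+1})=O(h^{1/2})$. Let $g_\pm$ be the densities of the standardized responses with respect to the standard Gaussian law $\Phi$. The priors are symmetric, so $g_\pm\ge1/2$ for large $n$, and their odd moments vanish.

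The likelihood ratios of two Gaussian shifts $\mu$ and $\mu'$ have inner product $\exp(\mu^{\mathrm T}\mu')$ in $L^2(\Phi)$. Expanding this exponential gives

$$\int(g_+-g_-)^2\mathrm d\Phi=\sum_{k\ge1}\frac{|\mathrm E\mu_+^{\otimes k}-\mathrm E\mu_-^{\otimes k}|^2}{k!}=\tfrac12|\mathrm E\mu_+^{\otimes2}-\mathrm E\mu_-^{\otimes2}|^2+O(h^2).$$

Each bin contains at most $2f_1n/N$ points, and $Nh\to\infty$. Comparison with an upper Riemann sum of $K^2$ bounds the main term by

$$Cc_0^4L^{-1}h^{4s}(nh)^2\{\|K\|_2^2+o(1)\}\le Cc_0^4Th .$$

The Kullback–Leibler divergence for a block is at most $2\int(g_+-g_-)^2\mathrm d\Phi$. Summing over the blocks gives at most $Cc_0^4+O(h)$.

For small $c_0$, (7.20), Chebyshev's inequality and the method of two priors now give $R_n(W)\ge cL^{1/2}h^{2a}$ for large $n$. Compare this with (7.19) and let $L\to\infty$. □

**Proof of Theorem 4.3.** Note that $r_n=O(n^{-1/2})$ exactly when $s\ge2\nu+1/4$. If $w\in H_0^\nu$, Lemma 3.2 gives $\ell_n\le n^{-1/2}\|w^{(\nu)}\|_2$. Sufficiency follows from Theorem 4.1(c).

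Conversely, let $R_n=O(n^{-1/2})$. Theorem 4.1(a) and Lemma 3.1 give $r_n+\ell_n=O(n^{-1/2})$. The functions $z=z_n$ in (3.2) are then bounded in the Hilbert space $H_0^\nu$, and $\int vz_n\to\int v\,\mathrm dW$ for every smooth $v$. Any weak limit point of $(z_n)$ is a density of $W$. □

**Proof of Theorem 5.1.** (a) Here $\int g^{(\nu)}\mathrm dW=g^{(\nu-1)}(x_1)-g^{(\nu-1)}(x_0)$. Taylor's formula and the equivalence of norms on polynomials, applied on an interval of length $h\le1$, give

$$\|g^{(\nu-1)}\|_\infty\le C\big(h^{1/2-\nu}\|g\|_2+h^{a+1}\|g\|_{(s)}\big).$$

With $h=n^{-1/(2s+1)}$ this yields $\ell_n\le Ch^{a+1}$. The function $ch^s\varphi_1\{(x-x_1)/h\}$, where $\varphi_1$ is a smooth bump with $\varphi_1^{(\nu-1)}(0)=1$, attains this order. Apply Theorem 4.1(c).

(b) Lemma 3.1 gives $\kappa_n\le Cr_nb^{-1/q'}=C(nb^{1/2})^{-4a/(4s+1)}$. Covering the window by dyadic intervals of a common length, of order $(n^2b)^{-1/(4s+1)}\le b$, gives the reverse bound. Lemma 3.2 gives $\ell_n\le C(nb^{2\nu+1})^{-1/2}$. This order is attained by

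$$g(x)=c(-1)^\nu(nb)^{-1/2}w_0^{(\nu)}\{(x-x_0)/b\},$$

which is admissible because $(nb)^{-1/2}\le b^s$. Apply (4.1).

(c) We have $W(I)\le C|I|^d$ for all intervals. Put $h=n^{-1/(2s+1-d)}$. For $g$ admissible in (1.3), (7.2)–(7.4) give

$$\Big|\int D_j\mathcal Eg\,\mathrm dW\Big|\le C\min\big\{2^{-ja},\ n^{-1/2}2^{j\{\nu+(1-d)/2\}}\big\}.$$

Summing over $j$ yields $\ell_n\le Ch^a$. Conversely, choose $k$ with $3^{-k}\asymp h$, and let $g$ be the sum of the bumps $\varphi_I$ over the $2^k$ Cantor intervals of generation $k$. Their supports are disjoint, $g$ is admissible for small $c_0$, and $\int g^{(\nu)}\mathrm dW\asymp h^a$.

Finally, separating the intervals in (1.2) at length $h^{1/2}$ gives

$$\kappa_n\le h^a+Cn^{-2}h^{(2a+d-4s-2)/2}=h^a\big(1+Ch^{2s+1-3d/2}\big)\le Ch^a .$$

Apply (4.1). □

**Proof of Theorem 6.1.** Now $V_k=W$ for all $k$, so the left side of (7.14) vanishes and $e_k\le C\|w\|_2$. By (7.9), (7.10), (7.17), (7.18) and Lemma 3.1,

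$$|A(\bar m,\bar m)-\theta(m)|+n^{-1}\|A\|=O(r_n)=o(n^{-1/2}).$$

We next show that $A\bar m\to\psi$ in $L^2(\mathbb R)$, where $\psi$ is extended by zero. Bound (7.11) holds for both $W_i$ and $W$ with $p_i$ replaced by $\|w\|_2$. Together with (7.15), it bounds the $(j,k)$ term of $A(\bar m,v)$, and that of the full series $\sum_{j,k}A^W_{jk}(\bar m,v)$, by $c_{jk}\|\Delta_kv\|_2$. Here $c_{jk}$ is free of $n$, and

$$\sum_k\Big(\sum_jc_{jk}\Big)^2<\infty$$

because $a>\nu$ and $e_*<\infty$.

All intervals of $\mathcal P$ have length at most $n^{-1/(2s+1)}$, so the two $(j,k)$ terms coincide for large $n$. By dominated convergence, $A(\bar m,v)$ tends to the full series uniformly over $\|v\|_2\le1$. For smooth compactly supported $v$, that series equals $\int wm^{(\nu)}v^{(\nu)}=\int\psi v$. This proves the claim.

Expansion (7.1) now gives

$$\hat\theta-\theta(m)=\int_0^1\psi(Z_1+Z_2)+o_P(n^{-1/2}).$$

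On each bin $B$ put $g_N=\int_B\psi\big/\int_Bf$. Bin averages converge in $L^2$, and $f\ge f_0$, so $g_N\to\psi/f$ in $L^2$. By Chernoff's inequality, the count of each half-sample in $B$ is $\{1+o_P(1)\}(n/2)\int_Bf$, uniformly in $B$. The coefficient of $\varepsilon_i$ in the last display is therefore $2n^{-1}g_N(X_i)\{1+o_P(1)\}$, uniformly in $i$, and it depends only on the design. Replacing these coefficients by $2n^{-1}(\psi/f)(X_i)$ changes the sum by a centred variable of conditional variance $o_P(n^{-1})$. The central limit theorem gives (6.1).

In the Gaussian model, the path $m+ug$, with $g$ smooth, has score $\varepsilon g(X)/\sigma^2(X)$. The derivative of $\theta$ along it is $2\int\psi g$, which is the covariance of this score with $2\varepsilon\psi(X)/f(X)$. The latter variable belongs to the closed span of these scores, and it is orthogonal to the scores for $f$ and $\sigma^2(\cdot)$. It is therefore the efficient influence function. An estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart 1998, Lemma 25.23). □
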